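\documentclass{article}
\usepackage{amsmath,amssymb,cite}

\newtheorem{theorem}{\bf Theorem}
\newtheorem{lemma}{\bf Lemma}
\newtheorem{corollary}{\bf Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\osc}{\operatorname{osc}}

\title{Exact Bounds on the Cost of the Scanning Order\\ in Sequential Prediction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how much the order in which data are read can change the loss of optimal sequential prediction. On every finite alphabet, the largest possible excess loss is twice the uniform distance from the Bayes envelope of the loss to the span of the entropy and the linear functions. This shows that the bound of Cohen, Merhav and Weissman is exact for symmetric losses, and replaces it by the exact value for the others. The proof characterizes the pairs of forward and backward predictive laws that a stationary ergodic process can have. For binary Hamming and squared losses, the same maximal gap separates the best data-dependent order from all fixed orders at once, and from the rule that reads the most predictable site first.
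\end{abstract}

\section{Introduction}

Many learning systems choose the order in which they make their predictions. An image can be traversed by rows or along a space-filling curve. A self-directed learner selects the next instance to label \cite{GS,BKM}. A masked language or image model can fill in positions in any order, and commonly starts where it is most confident \cite{MaskGIT,Kim}. Some effects of the order arise because the conditional laws are easier to learn in one order than in another \cite{Kim,PWH}. A more basic question is how much the order can matter when every conditional law is known exactly.

Merhav and Weissman \cite{MW} formalized this problem under the name \emph{scandiction}. A scan visits each site of a random array once, possibly choosing the next site from the symbols already seen. Each symbol is predicted just before it is revealed. Under logarithmic loss the order is irrelevant, by the chain rule for entropy. Under other losses, such as the probability of error, the chain rule no longer decides the matter.

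Cohen, Merhav and Weissman \cite[Section~4]{CMW} asked how large the excess loss of a non-optimal scan can be. For binary fields they proved that it is at most $2\epsilon_\ell$, where $\epsilon_\ell$ is the error in approximating the Bayes envelope of the loss by an affine function of the entropy. For Hamming loss this is about $0.16$ per site. Their argument is related to the entropy--error inequalities of Feder and Merhav \cite{FM}, and noisy versions of the problem are studied in \cite{CWM}. Each of the two inequalities of \cite{FM} is sharp. Sharpness of the excess loss bound requires more: a \emph{single} source must reach one extreme in one order and the opposite extreme in another. To our knowledge, no matching lower bound was known.

We settle this question with three results.
\begin{itemize}
\item Two laws on the probability simplex are the forward and backward predictive laws of a stationary ergodic process if and only if they have the same mean and the same mean entropy (Theorem~\ref{thm:real}).
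\item The largest excess loss is given by an explicit formula for every finite alphabet and every loss with a continuous envelope. It is attained in every dimension (Theorem~\ref{thm:exact}). It equals $2\epsilon_\ell$ for symmetric losses and can be strictly smaller otherwise.
\item For binary Hamming and squared losses, one source can make all fixed scans, all scans of moderate description length, and all most-confident-first scans suffer nearly the largest excess loss (Theorem~\ref{thm:adapt}). For fixed scans the source can be a stationary ergodic field (Corollary~\ref{cor:field}).
\end{itemize}

Section~2 sets up the problem. Section~3 proves the first two results, and Section~4 the third. Section~5 states what remains open.

\section{Preliminaries}

Let $A$ be a finite alphabet and $\cP$ the simplex of probability vectors on $A$. Logarithms have base $2$. We write $H$ for entropy, $h$ for the binary entropy function, and $D$ for relative entropy. The inequalities of Fano and Pinsker are used as in \cite{CT}.

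A nonnegative loss $\ell(a,b)$, with outcome $a$ and prediction $b$, has the concave \emph{Bayes envelope}
\[
\phi(p)=\inf_b\sum_{a\in A}p_a\,\ell(a,b),\qquad p\in\cP .
\]
We assume that $\phi$ is finite and continuous, as it is for all bounded losses and for logarithmic loss. The loss is \emph{symmetric} if $\phi$ is invariant under permutations of $A$.

Let $X$ be a random $A$-valued array on $n$ sites. A \emph{scan} $\Psi$ visits distinct sites $\psi_1,\ldots,\psi_n$ and reads $Y_t=X_{\psi_t}$, where $\psi_t$ is a function of $Y_{<t}=(Y_1,\ldots,Y_{t-1})$. The scan is \emph{fixed} if its sites do not depend on the symbols. Let $P_t\in\cP$ be the conditional law of $Y_t$ given $Y_{<t}$. The infimum over predictors of the expected loss per site along $\Psi$ is
\[
L(\Psi,X)=\frac1n\sum_{t=1}^n\E\,\phi(P_t)=\int\phi\,d\pi_\Psi ,
\]
where the \emph{profile} $\pi_\Psi$ is the average of the laws of $P_1,\ldots,P_n$. Randomized scans are mixtures of deterministic ones and need no separate treatment.

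Call two Borel probability measures $\pi,\pi'$ on $\cP$ \emph{compatible} if
\[
\int p\,d\pi=\int p\,d\pi'
\quad\text{and}\quad
\int H(p)\,d\pi=\int H(p)\,d\pi' .
\]

\begin{lemma}\label{lem:cons}
The profiles of any two scans of the same array are compatible.
\end{lemma}

{\it Proof.}
The map from $X$ to $(Y_1,\ldots,Y_n)$ is a bijection, so $\sum_t\E H(P_t)=H(X)$. This is the identity used in \cite{CMW}. Also, $\sum_t\E P_t(a)$ is the expected number of sites carrying the symbol $a$. Neither quantity depends on the scan.
\hfill$\square$

\medskip
Write $\osc g=\max_{\cP}g-\min_{\cP}g$, and define
\begin{equation}\label{eq:Delta}
\Delta(\phi)=\inf_{\alpha\in\mathbb{R},\ \beta\in\mathbb{R}^A}
\osc\big(\phi-\alpha H-\langle\beta,\cdot\rangle\big).
\end{equation}
The bound $2\epsilon_\ell$ of \cite{CMW} is this expression with $\beta=0$.

\begin{lemma}\label{lem:dual}
The maximum of $\int\phi\,d\pi-\int\phi\,d\pi'$ over compatible pairs exists and equals $\Delta(\phi)$.
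\end{lemma}

{\it Proof.}
For a compatible pair, the difference is unchanged when $\alpha H+\langle\beta,\cdot\rangle$ is subtracted from $\phi$. It is therefore at most $\Delta(\phi)$. If $\Delta(\phi)=0$, take $\pi=\pi'$.

Otherwise, let $\mathcal{E}\subset C(\cP)$ be the span of $H$ and the coordinate functions. It contains the constants, so its uniform distance from $\phi$ is $\Delta(\phi)/2$. By the Hahn--Banach and Riesz theorems, some signed measure $\sigma$ of total mass $|\sigma|(\cP)=1$ annihilates $\mathcal{E}$ and satisfies $\int\phi\,d\sigma=\Delta(\phi)/2$. Its positive and negative parts each have mass $1/2$. Take $\pi=2\sigma^+$ and $\pi'=2\sigma^-$.
\hfill$\square$

\section{Bounds for Fixed Scans}

We begin by showing that compatibility is the only constraint, even between the two directions of time. For a stationary process $(X_t)_{t\in\mathbb{Z}}$, the \emph{forward predictive law} is the law of the random vector $\Prob(X_0\in\cdot\mid X_{<0})$. The \emph{backward predictive law} is the law of $\Prob(X_0\in\cdot\mid X_{>0})$.

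\begin{theorem}\label{thm:real}
Let $\pi,\pi'$ be Borel probability measures on $\cP$. A stationary ergodic process with forward predictive law $\pi$ and backward predictive law $\pi'$ exists if and only if $\pi$ and $\pi'$ are compatible.
\end{theorem}

The process will be driven by a hidden point of the unit interval. After each symbol, the point is made uniform and independent of that symbol by the posterior matching map of Shayevitz and Feder \cite{SF} for $\pi$. We then apply the \emph{inverse} of the corresponding map for $\pi'$. Equality of the mean entropies makes the Lyapunov exponent of the composition zero, so $o(n)$ bits suffice to track the hidden point for $n$ steps. Bounding entropy by a Lyapunov exponent is an idea from ergodic theory; see Ledrappier \cite{Led} and, for circle maps, Malicet \cite{Mal}.

\medskip
{\it Proof.}
For a stationary process, both means are the law of $X_0$ and both mean entropies are the entropy rate. This proves necessity. For sufficiency, let $m$ be the common mean and $\bar H$ the common mean entropy. Discard any symbol with $m_a=0$.

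\smallskip
\emph{Step 1: one transition.}
Choose Borel maps $p,q:[0,1]\to\cP$ that send Lebesgue measure to $\pi$ and $\pi'$. For $a\in A$, define the continuous distribution functions
\[
F_a(u)=\frac1{m_a}\int_0^u p_a(s)\,ds,\qquad
G_a(v)=\frac1{m_a}\int_0^v q_a(s)\,ds .
\]
Let $T_a(u)=\min\{v\in[0,1]:G_a(v)\ge F_a(u)\}$. This map is nondecreasing, and $G_a\circ T_a=F_a$.

Let $U$ be uniform, draw a symbol $X$ from $p(U)$, and set $V=T_X(U)$. Given $X=a$, the variable $F_a(U)$ is uniform, so $V$ has distribution function $G_a$. Hence
\begin{equation}\label{eq:V}
V\text{ is uniform, and }\Prob(X\in\cdot\mid V)=q(V).
\end{equation}

By Lebesgue's differentiation theorem, almost surely
\[
F_X'(U)=p_X(U)/m_X>0,\qquad G_X'(V)=q_X(V)/m_X>0 .
\]
At such a point, the identity $G_X\circ T_X=F_X$ and monotonicity force $T_X$ to be continuous at $U$. Taking difference quotients in the same identity gives $T_X'(U)=p_X(U)/q_X(V)$. The logarithm of this ratio is integrable, and
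\begin{equation}\label{eq:lyap}
\E\log T_X'(U)=\E\log p_X(U)-\E\log q_X(V)=-\bar H+\bar H=0 .
\end{equation}

For $0<\delta\le1$, let
\[
M_\delta(u,a)=\sup_{u'\in[0,1],\ 0<|u'-u|<\delta}\frac{|T_a(u')-T_a(u)|}{|u'-u|}.
\]
The Stieltjes measure of $T_a$ has mass at most $1$. The weak-type Hardy--Littlewood inequality therefore bounds the Lebesgue measure of $\{u:M_1(u,a)>s\}$ by $C/s$, with $C$ absolute. Thus $\log^+M_1(U,X)$ is integrable. Since $M_\delta(U,X)$ decreases to $T_X'(U)$ as $\delta\downarrow0$, dominated convergence and \eqref{eq:lyap} give
\begin{equation}\label{eq:M}
\lim_{\delta\downarrow0}\E\log M_\delta(U,X)=0 .
\end{equation}

\smallskip
\emph{Step 2: linking the transitions.}
Given shifts $\xi_t\in[0,1)$, start from a uniform $U_1$. Draw $X_t$ from $p(U_t)$ using fresh randomness, and put
\begin{equation}\label{eq:chain}
V_t=T_{X_t}(U_t),\qquad U_{t+1}=V_t+\xi_t \pmod 1 .
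\end{equation}
By \eqref{eq:V}, every $(U_t,X_t)$ has the law of $(U,X)$, whatever the shifts. We need shifts that yield a law of large numbers and are cheap to describe. They will have the form $\xi_t=\theta_{\nu(t)}$, where $\nu(t)$ is the exponent of $2$ in $t$.

Choose bounded mean-zero functions $f_1,f_2,\ldots$ of $(U,X)$ whose span is dense in the mean-zero subspace of $L^1$. Scale them so that $f=(f_1,f_2,\ldots)$ has $\ell^2$ norm at most $1$ everywhere. Let
\[
R_k=\sum_{t=1}^{2^k}f(U_t,X_t).
\]
Its law depends only on $\theta_0,\ldots,\theta_{k-1}$. The sum $R_{k+1}$ consists of two halves, each distributed as $R_k$, linked by the shift $\theta_k$. If $\theta_k$ were drawn uniformly, the halves would be independent. The average of $\E\|R_{k+1}\|^2$ over $\theta_k$ is thus $2\E\|R_k\|^2$. We can therefore fix $\theta_0,\theta_1,\ldots$ successively so that
\begin{equation}\label{eq:R}
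\E\|R_k\|^2\le2^k\qquad\text{for all }k\ge0 .
\end{equation}

To obtain stationarity, let $\omega$ be a Haar-distributed $2$-adic integer, that is, one with independent fair binary digits. Set $\xi_t=\theta_{\nu(\omega+t)}$ for $t\in\mathbb{Z}$; almost surely all these exponents are finite. Given $\omega$, run the two-sided chain \eqref{eq:chain} with uniform marginals. It exists because each transition preserves the uniform law. The process $(\omega+t,U_t,X_t)_{t\in\mathbb{Z}}$ is stationary, and $(U_0,X_0)$ is independent of $\omega$.

Given $\omega$, the indices $1,\ldots,n$ split into blocks of length $2^k$ whose sums are distributed as $R_k$, and at most $2^{k+1}$ other indices. By \eqref{eq:R},
\[
\E\Big\|\frac1n\sum_{t=1}^nf(U_t,X_t)\Big\|\le2^{-k/2}+\frac{2^{k+1}}n .
\]
Letting $n\to\infty$ and then $k\to\infty$ shows that the limit in Birkhoff's theorem is zero for each $f_j$. That limit is an $L^1$-continuous linear function of the observable. By density, every integrable $g$ satisfies
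\begin{equation}\label{eq:lln}
\frac1n\sum_{t=1}^ng(U_t,X_t)\longrightarrow\E g(U,X)\quad\text{almost surely.}
\end{equation}

\smallskip
\emph{Step 3: the entropy rate is at most $\bar H$.}
Fix $\varepsilon>0$ and an integer $r\ge1$. By \eqref{eq:M}, choose $\delta$ with $\E\log M_\delta(U,X)<\varepsilon$. Let $W$ be $U_1$ truncated to $\lceil3\varepsilon n\rceil$ binary digits, and let $K=(\nu(\omega+t))_{1\le t\le n}$.

With $k=\lceil\log n\rceil$, the residue of $\omega$ modulo $2^k$ determines all but at most one entry of $K$. The remaining entry is $k$ plus a geometric variable of entropy $2$. Hence $H(K)\le\lceil\log n\rceil+2$.

Define $\widehat U_1=W$ and $\widehat U_{t+1}=T_{X_t}(\widehat U_t)+\xi_t \pmod 1$. Then $\widehat U_t$ is a function of $W,K,X_1,\ldots,X_{t-1}$. Let $E_n$ be the event that, for every $1\le t\le n$,
\begin{enumerate}
\item[(i)] $\sum_{s=1}^{t-1}\log M_\delta(U_s,X_s)\le2\varepsilon n$, and
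\item[(ii)] $U_t$ is farther than $2^{-\varepsilon n}$ from every integer multiple of $2^{-r}$.
\end{enumerate}
By \eqref{eq:lln} for (i) and a union bound for (ii), $\Prob(E_n)\to1$.

Take $n$ so large that $2^{-\varepsilon n}<\delta$. We claim that on $E_n$ the distance modulo $1$ between $\widehat U_t$ and $U_t$ is at most
\[
2^{-3\varepsilon n}\prod_{s=1}^{t-1}M_\delta(U_s,X_s)\le2^{-\varepsilon n}.
\]
This holds at $t=1$. If it holds at $t$, then by (ii) the distance modulo $1$ is the ordinary distance. The definition of $M_\delta$ then gives the claim at $t+1$, since shifts preserve distance modulo $1$.

By (ii) again, $C_t=\lfloor2^rU_t\rfloor$ and $\widehat C_t=\lfloor2^r\widehat U_t\rfloor$ agree on $E_n$. Fano's inequality gives $H(C_t\mid\widehat C_t)=o(1)$, uniformly in $t\le n$. Consequently,
\begin{align*}
H(X_1,\ldots,X_n)
&\le H(W)+H(K)+\sum_{t=1}^nH(X_t\mid\widehat C_t)\\
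&\le H(W)+H(K)+\sum_{t=1}^n\big[H(X_t\mid C_t)+H(C_t\mid\widehat C_t)\big]\\
&\le3\varepsilon n+nH\big(X\mid\lfloor2^rU\rfloor\big)+o(n).
\end{align*}
Divide by $n$, and let $n\to\infty$, $\varepsilon\to0$ and $r\to\infty$ in that order. By martingale convergence, the entropy rate is at most $H(X\mid U)=\bar H$.

\smallskip
\emph{Step 4: the predictive laws.}
Write $P^-=\Prob(X_0\in\cdot\mid X_{<0})$ and $P^+=\Prob(X_0\in\cdot\mid X_{>0})$. By construction, the law of $X_0$ given $(U_0,X_{<0})$ is $p(U_0)$. Step~3 gives
\[
\E D\big(p(U_0)\,\|\,P^-\big)=H(X_0\mid X_{<0})-\bar H\le0,
\]
so $P^-=p(U_0)$ almost surely.

The future $X_{>0}$ is generated from $V_0$, $\omega$ and fresh randomness, and $\omega$ is independent of $(V_0,X_0)$. By \eqref{eq:V}, the law of $X_0$ given $(V_0,X_{>0})$ is $q(V_0)$. Since $H(X_0\mid X_{>0})$ also equals the entropy rate, the same argument gives $P^+=q(V_0)$. Thus $P^-$ and $P^+$ have laws $\pi$ and $\pi'$.

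\smallskip
\emph{Step 5: ergodicity.}
Up to null sets, the invariant $\sigma$-field of $(X_t)$ is contained in both $\sigma(X_{<0})$ and $\sigma(X_{>0})$. Hence $P^-$ and $P^+$ remain the two conditional laws under almost every ergodic component. By \eqref{eq:lln}, their empirical distributions along the trajectory converge weakly to $\pi$ and $\pi'$ almost surely. Almost every ergodic component therefore has the required predictive laws.
\hfill$\square$

\subsection{Bounds on the excess loss}

On the cube $\{1,\ldots,s\}^d$, call a line parallel to the first axis a \emph{row}. The raster scan reads the rows one after another, each from left to right.

\begin{theorem}\label{thm:exact}
For every finite random array $X$ and every scan $\Psi$,
\begin{equation}\label{eq:upper}
L(\Psi,X)-\min_{\Psi'}L(\Psi',X)\le\Delta(\phi).
\end{equation}
For every $d\ge1$, there is a stationary ergodic field on $\mathbb{Z}^d$ for which the left side, with $\Psi$ the raster scan of $\{1,\ldots,s\}^d$, tends to $\Delta(\phi)$ as $s\to\infty$. For this field the reversed raster scan is asymptotically optimal.
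\end{theorem}

{\it Proof.}
Lemmas~\ref{lem:cons} and~\ref{lem:dual} give \eqref{eq:upper}. Take a maximizing pair $\pi,\pi'$ from Lemma~\ref{lem:dual}, and place an independent copy of the process of Theorem~\ref{thm:real} on each row of $\mathbb{Z}^d$. The resulting field is stationary and ergodic.

Other rows carry no information about the current one. By martingale convergence and continuity of $\phi$, the loss of the raster scan tends to $\int\phi\,d\pi$, and that of its reversal tends to $\int\phi\,d\pi'$. These differ by $\Delta(\phi)$. Together with \eqref{eq:upper}, this proves both remaining claims.
\hfill$\square$

\medskip
In particular, the order is irrelevant for all sources exactly when $\phi=\alpha H+\langle\beta,\cdot\rangle$ for some $\alpha,\beta$.

The value $\Delta(\phi)$ is also approached by Markov chains of finite order. Replace the process by the stationary chain of order $k$ with the same law on $k+1$ consecutive symbols. Its forward and backward predictive laws are those of the original process given $k$ symbols, and these converge to $\pi$ and $\pi'$.

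\subsection{Symmetric and asymmetric losses}

For symmetric losses the condition on the means plays no role.

\begin{corollary}\label{cor:sym}
Let the loss be symmetric. Then $\Delta(\phi)=2\epsilon_\ell$. Moreover, let $\mathcal{R}$ be the convex hull of $\{(H(p),\phi(p)):p\in\cP\}$. A stationary ergodic process with entropy rate $\bar H$, limiting forward loss $e$ and limiting backward loss $e'$ exists if and only if $(\bar H,e)$ and $(\bar H,e')$ both lie in $\mathcal{R}$.
\end{corollary}

{\it Proof.}
The oscillation in \eqref{eq:Delta} is convex in $\beta$ and invariant under permuting its entries. Averaging over permutations makes $\langle\beta,\cdot\rangle$ constant, which proves the first claim.

The set $\mathcal{R}$ consists of the points $(\int H\,d\pi,\int\phi\,d\pi)$, so the stated condition is necessary. Conversely, represent the two points by measures and average each measure over the permutations of $A$. This preserves the integrals and makes both means uniform. Theorem~\ref{thm:real} applies.
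\hfill$\square$

\medskip
For $0$--$1$ loss, $\mathcal{R}$ is the region described in \cite{FM}. One process can thus lie on its lower boundary when read forward and on its upper boundary when read backward. For example, take $50{,}000$ symbols and entropy rate $3$ bits. Let the forward predictions be extremal for Fano's inequality, and let the backward predictions be uniform on sets of eight symbols. The perplexity is $8$ in both directions, but the optimal accuracy is about $84.7\%$ forward and $12.5\%$ backward.

For asymmetric losses, \eqref{eq:upper} can be strictly stronger than the bound of \cite{CMW}. On a binary alphabet, identify a law with the probability $p$ of the symbol $1$, and take the cost-sensitive envelope $\phi(p)=\min\{3p,1-p\}$. Since $h(1/4)=h(3/4)$,
\[
2\epsilon_\ell\ge\phi(1/4)-\phi(3/4)=1/2 .
\]
The function $\frac58h(p)-\frac13p-\phi(p)$ is concave on $[0,\frac14]$ and on $[\frac14,1]$, and its values at the endpoints show that it is at least $-\frac13$. It is at most $0.023$, by the identity
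\begin{equation}\label{eq:legendre}
\max_p\,[\alpha h(p)+\beta p]=\alpha\log(1+2^{\beta/\alpha}),\qquad\alpha>0,
\end{equation}
applied to each piece. Hence $\Delta(\phi)<0.36$.

\section{Bounds for Data-Dependent Scans}

Theorem~\ref{thm:exact} leaves open the possibility that a well-chosen fixed scan, or a simple adaptive rule, always has a much smaller excess loss. We now rule this out for the standard binary losses.

In this section $A=\{0,1\}$, the loss is symmetric with values in $[0,1]$, and $\phi(0)=\phi(1)=0$. Then $\phi$ is $1$-Lipschitz. Fix $p\in(0,1/2)$. Constants may depend on $p$.

We use a random tree code (see, e.g., \cite{Gal}) in which the positions of the symbols are random as well as their values. Take $N$ sites. To each binary string $z$ of length less than $N$, assign a fair bit $b(z)$ and a site $\sigma(z)$. The site is uniform among those not assigned to proper prefixes of $z$, and each choice uses fresh randomness. For $z\in\{0,1\}^N$, define the array $x(z)$ by
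\[
x(z)_{\sigma(z_{<t})}=z_t\oplus b(z_{<t}),\qquad t=1,\ldots,N .
\]
Let $r=\lceil N^{2/3}\rceil$. Let $Z$ have independent bits, the first $r$ fair and the rest Bernoulli$(p)$. For a given tree, the \emph{tree source} is $x(Z)$.

A scan that follows the tree sees conditional probabilities $p$ or $1-p$ after its first $r$ steps. The next lemma shows that a scan chosen without knowledge of the tree sees nearly fair bits for $Nh(p)$ steps. Its proof is a collision estimate of the kind used for the leftover hash lemma \cite{ILL}.

\begin{lemma}\label{lem:tree}
There is $c>0$ such that the following holds for all large $N$. Let $\Psi$ be any scan, possibly data-dependent, that does not depend on the tree. Let $k\le Nh(p)$, and let $Y_1,\ldots,Y_k$ be the first symbols it reads from the tree source. Then
\[
\E_{\rm tree}\big[k-H(Y_1,\ldots,Y_k)\big]\le\delta_N:=\exp(-cN^{1/3}),
\]
where the entropy is computed for a given tree.
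\end{lemma}

{\it Proof.}
Let $\tau_t=\sigma(Z_{<t})$. Given $Z$, and averaging over the tree, $\tau$ is a uniform permutation and $x(Z)$ is uniform and independent of $\tau$. Let $S$ be the set of the first $k$ sites that $\Psi$ visits on $x(Z)$, and put $s_t=|S\cap\{\tau_1,\ldots,\tau_t\}|$. Given $(Z,x(Z))$, the variable $s_t$ is hypergeometric with mean $tk/N\le th(p)$.

Write $\mu(z)$ for the probability that $Z$ begins with the string $z$. The scan reads the same first $k$ symbols on $x(z')$ as on $x(Z)$ exactly when these arrays agree on $S$. The expectation in the lemma is therefore $\E\log(2^kQ)$, where
\[
Q=\sum_{z'\in\{0,1\}^N}\mu(z')\,\mathbf{1}\{x(z')_S=x(Z)_S\}.
\]

Condition on $Z$ and on the sites and bits along its path, and let $\bar Q$ be the conditional expectation of $Q$. Suppose that $z'$ first differs from $Z$ at index $t$. Then $x(z')$ agrees with $x(Z)$ at $\tau_1,\ldots,\tau_{t-1}$ and disagrees at $\tau_t$. At all other sites it has conditionally independent fair bits. Thus
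\[
2^k\bar Q=2^k\mu(Z)+\sum_{t:\,\tau_t\notin S}\mu(Z_{<t},1-Z_t)\,2^{s_t}.
\]
A term with $t\le r$ equals $2^{-(t-s_t)}$. The integers $t-s_t$ are positive and distinct over the indices with $\tau_t\notin S$, so these terms sum to at most $1$. In the other terms, use $s_t=s_{t-1}$ and $\mu(Z_{<t},1-Z_t)\le\mu(Z_{<t})$. Since $s_N=k$, we obtain
\begin{equation}\label{eq:coll}
2^k\bar Q\le1+\sum_{t=r}^N\mu(Z_{\le t})\,2^{s_t}.
\end{equation}

For $t\ge r$, the variable $-\log\mu(Z_{\le t})$ is a sum of $t$ independent bounded terms, with mean $th(p)+r(1-h(p))$. Put $\kappa=(1-h(p))/3$. Hoeffding's inequality applies both to this sum and to $s_t$ \cite{Hoe}. It shows that, outside an event of probability at most $2Ne^{-c'r^2/N}$ for some $c'>0$,
\[
-\log\mu(Z_{\le t})-s_t\ge\kappa r\qquad\text{for all }r\le t\le N .
\]
Always $\log(2^k\bar Q)\le N$. Jensen's inequality and \eqref{eq:coll} now give
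\[
\E\log(2^kQ)\le\E\log(2^k\bar Q)\le\log(1+N2^{-\kappa r})+2N^2e^{-c'r^2/N}.
\]
Since $r^2/N\ge N^{1/3}$, the lemma follows.
\hfill$\square$

\medskip
Take $k=\lfloor Nh(p)\rfloor$. The entropy deficit in the lemma equals $\sum_{t\le k}\E[1-h(P_t)]$, and $1-h(u)\ge(u-\frac12)^2$ by Pinsker's inequality. By Cauchy--Schwarz, the average over trees of $\sum_{t\le k}\E|P_t-\frac12|$ is at most $\sqrt{k\delta_N}$. Since $\phi$ is nonnegative and $1$-Lipschitz, for large $N$ we have
\begin{equation}\label{eq:avg}
\E_{\rm tree}L(\Psi,x(Z))\ge h(p)\phi(\tfrac12)-2/N .
\end{equation}

\subsection{Bounds for many scans at once}

Call a scan \emph{greedy} if, at every step, it reads a site whose exact conditional probability is farthest from $1/2$. Ties may be broken in any way. On a binary alphabet this covers the largest-confidence, largest-margin and smallest-entropy rules. A greedy scan depends on the source, so Lemma~\ref{lem:tree} does not apply to it directly.

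\begin{theorem}\label{thm:adapt}
There is a constant $C$ such that, for all large $n$ and every family $\mathcal{F}$ of at most $2^{2^{\sqrt n}}$ scans of $n$ sites, some binary array has the following properties.
\begin{enumerate}
\item[(a)] Some scan has loss at most $\phi(p)+Cn^{-1/3}$.
\item[(b)] Every scan in $\mathcal{F}$ has loss at least $h(p)\phi(\frac12)-Cn^{-1/3}$.
\item[(c)] Every greedy scan has loss at least $h(p)\phi(\frac12)-Cn^{-1/3}$.
\end{enumerate}
\end{theorem}

{\it Proof.}
Divide the sites into a header of $\rho=\lceil2\sqrt n\rceil$ sites and a body of $N=n-\rho$ sites. Draw an independent tree for each $w\in\{0,1\}^\rho$, with tree source $X^w$. Let $X$ have a uniform header $W$ and, given $W=w$, a body distributed as $X^w$. We first obtain (a) and (b) for $X$, and then perturb its law to obtain (c).

\smallskip
\emph{Property (a).}
Read the header and then follow the corresponding tree. After $\rho+r$ steps, each conditional probability is $p$ or $1-p$. The loss is at most $\phi(p)+(\rho+r)/n$.

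\smallskip
\emph{Property (b).}
For each header value $w$, a scan $\Psi\in\mathcal{F}$ induces a scan $\Psi_w$ of the body. Revealing the header to the predictor cannot increase its loss, so
\[
L(\Psi,X)\ge\frac Nn\,2^{-\rho}\sum_wL(\Psi_w,X^w).
\]
As functions of the trees, the summands are independent and lie in $[0,1]$. Their means satisfy \eqref{eq:avg}. By Hoeffding's inequality, their average falls more than $1/n$ below its mean with probability at most $\exp(-2^{\rho+1}/n^2)$. For large $n$, a union bound over $\mathcal{F}$ shows that (b) holds with probability at least $3/4$.

\smallskip
\emph{Property (c).}
Let $k=\lfloor Nh(p)\rfloor$, and fix a set $S$ of $k-1$ body sites in advance. For $j\notin S$, put $D_j=k-H(X_S,X_j)\ge0$. If $j$ is in the body, then $H(X_S,X_j)\ge H(X_S,X_j\mid W)$. If $j$ is in the header, then $H(X_S,X_j)\ge1+H(X_S\mid W)$. In both cases Lemma~\ref{lem:tree}, applied to a fixed scan, bounds the expectation of $D_j$ over the trees by $\delta_N$.

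By Markov's inequality, we can fix trees for which (b) holds and $\sum_jD_j\le2n\delta_N$. By Pinsker's inequality, each $(X_S,X_j)$ is then within total variation distance $\gamma=\sqrt{2n\delta_N}$ of uniform. Note that $\gamma$ decays faster than any power of $n$.

Let $\eta=n^{-2}$. Define $X'$ by making the bits in $S$ independent Bernoulli$(\frac12+\eta)$, and keeping the conditional law of the other sites given those in $S$. Choose that conditional law arbitrarily where it was undefined. The laws of $X$ and $X'$ are within total variation distance $\gamma+n\eta=O(1/n)$. The loss of a scan is an infimum of expectations of $[0,1]$-valued functions, so it changes by at most this amount. Hence (a) and (b) hold for $X'$.

For $j\notin S$, let $g_j(x_S)=\Prob(X'_j=1\mid X'_S=x_S)$. The mean of $|g_j-\frac12|$ is at most $2\gamma$ under the law of $X_S$, and therefore at most $3\gamma$ under the uniform law. The density of $X'_S$ relative to the uniform law is at most $(1+2\eta)^n\le2$. Thus
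\begin{equation}\label{eq:g}
\E\,|g_j(X'_S)-\tfrac12|\le6\gamma .
\end{equation}

Consider a greedy scan of $X'$. As long as it has read only sites of $S$, every unread site of $S$ has conditional probability exactly $\frac12+\eta$. Let $B_j$ be the event that the scan first leaves $S$ at the site $j$, before exhausting $S$. This event is a disjoint union of histories, each specifying some coordinates of $X'_S$. By greediness, the conditional mean of $g_j(X'_S)-\frac12$ given any of these histories has absolute value at least $\eta$. By \eqref{eq:g}, $\eta\Prob(B_j)\le6\gamma$.

The scan therefore reads all of $S$ first with probability at least $1-6\gamma n^3$. Its loss is at least
\[
(1-6\gamma n^3)\,\frac{k-1}n\,\phi(\tfrac12+\eta)\ge h(p)\phi(\tfrac12)-O(n^{-1/2}).
\]
So $X'$ has all three properties.
\hfill$\square$

\medskip
The family $\mathcal{F}$ can contain all $n!$ fixed scans, together with all scans specified by at most $2^{\sqrt n}/2$ bits in a given programming language. Property (b) then covers every self-contained ordering policy of polynomial size, even one trained with full knowledge of the source. The good scan in (a) necessarily has a long description in that case.

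\subsection{Scanning of stationary fields}

For fixed scans, the separation carries over to the stationary setting of \cite{MW,CMW}. Given a field on $\mathbb{Z}^d$, let $L_s^{\rm all}$ and $L_s^{\rm fix}$ be the least losses on $\{1,\ldots,s\}^d$ over all scans and over fixed scans.

\begin{corollary}\label{cor:field}
For every $d\ge1$, $p\in(0,1/2)$ and $\varepsilon>0$, some stationary ergodic binary field on $\mathbb{Z}^d$ satisfies
\[
\limsup_{s\to\infty}L_s^{\rm all}\le\phi(p)+\varepsilon,\qquad
\liminf_{s\to\infty}L_s^{\rm fix}\ge h(p)\phi(\tfrac12)-\varepsilon .
\]
If also $\phi\le\phi(\frac12)h$ on $[0,1]$, then
\begin{equation}\label{eq:gap}
\sup\ \liminf_{s\to\infty}\big(L_s^{\rm fix}-L_s^{\rm all}\big)
=\Delta(\phi)=\max_{0\le u\le1/2}\big[\phi(\tfrac12)h(u)-\phi(u)\big],
\end{equation}
where the supremum is over stationary ergodic binary fields on $\mathbb{Z}^d$.
\end{corollary}

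{\it Proof.}
Apply Theorem~\ref{thm:adapt} with $\mathcal{F}$ the fixed scans and $n$ so large that $Cn^{-1/3}<\varepsilon/2$. Tile each row by independent copies of the resulting array, with a uniform offset modulo $n$. Make the rows independent. This field is stationary and ergodic.

For the lower bound, reveal the offsets to the predictor. The blocks are then independent, and a fixed scan reads each complete block in a fixed order. Property (b) applies to each such block. The incomplete blocks contain a vanishing fraction of the sites.

For the upper bound, fix a scan and predictor for one block with loss at most $\phi(p)+\varepsilon$. In each row, try this pair on $\lfloor\sqrt s\rfloor$ consecutive windows of length $n$ for each of the $n$ possible offsets, using disjoint parts of an initial segment. Select the offset with the least observed loss. Leave a gap of $n$ sites, use that offset on the rest of the row, and read the $o(s)$ leftover sites last.

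Given the true offset, the losses in each trial form a bounded, stationary, $1$-dependent sequence. The part of the row after the gap is independent of the trials. By the law of large numbers, the expected loss per site with the selected offset is at most that with the true offset plus $o(1)$. This proves the upper bound.

Finally, suppose that $\phi\le\phi(\frac12)h$. Taking $\alpha=\phi(\frac12)$ and $\beta=0$ in \eqref{eq:Delta} shows that $\Delta(\phi)$ is at most the maximum in \eqref{eq:gap}. The fields just constructed show that this maximum is at most the supremum. By \eqref{eq:upper}, the supremum is at most $\Delta(\phi)$.
\hfill$\square$

\medskip
The condition $\phi\le\phi(\frac12)h$ holds for Hamming loss, since $2\min\{u,1-u\}\le h(u)$. It also holds for squared loss, since $4u(1-u)\le h(u)$. For Hamming loss, \eqref{eq:legendre} gives
\[
\Delta(\phi)=\tfrac12\log\tfrac54=0.16096\ldots,
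\]
with the maximum at $u=1/5$. There are thus stationary fields on which a data-dependent scan errs at about $20\%$ of the sites, while every fixed scan, including the raster and Peano--Hilbert scans, errs at about $36.1\%$. For squared loss, $\Delta(\phi)\approx0.027$.

\section{Conclusion}

Changing the order of prediction preserves the mean and the mean entropy of the predictive laws, and reversing time need preserve nothing else. This gives the exact worst-case excess loss of a scan on every finite alphabet. For binary Hamming and squared losses, neither optimizing over fixed orders nor following the most confident prediction improves that worst case.

Two questions are not answered here. The first is the exact gap between the best fixed and the best data-dependent scan for larger alphabets, and for binary losses outside Corollary~\ref{cor:field}; Theorem~\ref{thm:exact} gives only an upper bound there. The second concerns sources of short memory, such as nearest-neighbor Markov fields. Our extremal sources have long-range dependence, and the order may matter less without it.

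\end{document}
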